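# The Optimal Choice of the Conjugate Gradient Parameter for Star-Convex Symmetric Nonlinear Equations under the Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient (CG) methods for symmetric nonlinear equations differ mainly in one scalar parameter, for which many optimal choices have been proposed. We determine what the best choice can achieve. Suppose that the system is the $L$-Lipschitz gradient of a star-convex function whose initial level set has radius $R$, and that the stepsizes are arbitrary Wolfe steps. We prove that the best dimension-independent guarantee on the function error after $N$ iterations, over all deterministic rules for the parameter, has exact order $LR^2/(N\ln N)$. This order is attained by the Dai–Yuan formula with a new restart test, which therefore improves on steepest descent, for convex functions as well. The matching lower bound holds even if the rule knows the solution and all derivatives at the iterates. It uses nonconvex functions and steps that are local, but not necessarily first or global, minimizers along the search line. Hence no choice of the parameter attains the accelerated order $N^{-2}$ available to other methods on this class.

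**Keywords:** conjugate gradient parameter; symmetric systems; restart; Wolfe conditions; worst-case complexity

**MSC:** 90C30; 90C26; 65H10

## 1. Introduction

We study the system

$$G(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $G=\nabla f$ for a potential $f$. For a continuously differentiable $G$, this is equivalent to the symmetry of the Jacobian $J$. Such systems include discretized boundary value problems, and methods exploiting their symmetry were developed by Li and Fukushima [1]. When $n$ is large, CG methods are attractive because they store only a few vectors. With $G_k=G(x_k)$ and $y_k=G_{k+1}-G_k$, they take the form

$$x_{k+1}=x_k+t_kh_k,\qquad h_0=-G_0,\qquad h_{k+1}=-G_{k+1}+\beta_kh_k. \tag{2}$$

The standard requirement on the stepsize $t_k>0$ is given by the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta t_kG_k^Th_k,\qquad G_{k+1}^Th_k\ge\sigma G_k^Th_k, \tag{3}$$

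with fixed $0<\delta\le 1/2$ and $\delta<\sigma<1$. What remains to be chosen is $\beta_k$; see the survey [2].

Babaie-Kafaki and Ghanbari [3] considered the extended Polak–Ribière–Polyak (PRP) family

$$\beta_k=\frac{G_{k+1}^Ty_k}{\|G_k\|^2}-\eta_k\frac{G_{k+1}^Th_k}{\|G_k\|^2}, \tag{4}$$

in which the best value of $\eta_k$ is an open problem. Sabi'u et al. [4] proposed two optimal choices of $\eta_k$ for symmetric equations, one from a measure function and one from the Newton direction, and studied global convergence. These criteria concern a single search direction, so they leave the underlying question open: how fast can (2) be made by choosing its parameter as well as possible?

Existing results treat particular formulas. Nemirovsky and Yudin [5] showed that classical CG methods can be as slow as steepest descent on strongly convex functions. Das Gupta et al. [6] obtained worst-case bounds for the PRP and Fletcher–Reeves methods, and these do not improve on steepest descent.

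Faster rates are known outside the scheme (2)–(3). Karimi and Vavasis [7] obtain the optimal convex rate by switching to accelerated gradient steps. Methods with an additional sequence of points achieve the order $N^{-2}$ on star-convex functions [8,9]. Prescribed long steps, which need not satisfy (3), also give acceleration on convex functions [10].

In this paper we optimize over all formulas at once. Let $\mathcal E_N$ be the smallest bound on $(f(x_N)-\min f)/(LR^2)$ that a deterministic rule for $\beta_k$ can guarantee, in every dimension and for all steps satisfying (3), on the star-convex class of Assumption 1 below. We prove that

$$\frac{c}{N\ln N}\le\mathcal E_N\le\frac{C}{N\ln N},\qquad N\ge2, \tag{5}$$

where $c>0$ is absolute and $C$ depends only on $\delta$ and $\sigma$. Steepest descent has the order $1/N$, so the optimal choice gains exactly a logarithmic factor. For strongly star-convex functions with condition number $\kappa$, the corresponding cost of halving the error is $\Theta(\kappa/\ln\kappa)$ iterations.

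To our knowledge, the upper bound is the first for (2)–(3) that improves on the order of steepest descent, even for convex $f$. We also know of no earlier lower bound that covers every rule for $\beta_k$ and exceeds the bounds valid for all first-order methods. Throughout, we count iterations and use exact gradients.

Section 2 gives the assumptions and the proposed choice of $\beta_k$. Section 3 proves its convergence rate, and Section 4 proves that no choice is better in order. Section 5 contains the conclusions.

## 2. A Restarted CG-Type Method with the Optimal Choice

### 2.1. Problem Classes and Rules

Let $x^*$ be a global minimizer of $f$. Write $\Delta(x)=f(x)-f(x^*)$ and $\Delta_k=\Delta(x_k)$.

**Assumption 1.**

(i) The mapping $G=\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

(ii) The function $f$ is star-convex: $G(x)^T(x-x^*)\ge\Delta(x)$ for all $x$.

(iii) $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$.

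**Assumption 2.** Condition (i) holds and, for some $\mu>0$,

$$G(x)^T(x-x^*)\ge\Delta(x)+\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x.$$

In this case we put $\kappa=L/\mu$.

Convex functions satisfy (ii), and $\mu$-strongly convex functions satisfy the inequality in Assumption 2. That inequality gives

$$\frac{d}{dt}\Big[t^{-1}\Delta\big(x^*+t(x-x^*)\big)\Big]\ge\frac\mu2\|x-x^*\|^2 .$$

Integrating over $(0,1]$ yields $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$. Thus, on the initial level set and for $x\neq x^*$,

$$\frac{\Delta(x)^2}{\|x-x^*\|^2}\ge\psi(\Delta(x)),\qquad \psi(s)=\begin{cases}s^2/R^2&\text{under Assumption 1},\\ \mu s/2&\text{under Assumption 2}.\end{cases} \tag{6}$$

A *rule* is any deterministic procedure that selects a real number $\beta_k$ from the past iterates, directions and stepsizes, and from the germs of $f$ at $x_0,\dots,x_{k+1}$. In particular, it may use the values and all existing derivatives at these points. It may also know $N$, $L$, $R$, $\mu$ and $x^*$, and its memory and computing time are unrestricted. The classical formulas, their hybrids and restarts, and (4) with any such choice of $\eta_k$ are all rules.

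### 2.2. The Proposed Choice

We use the Dai–Yuan parameter [11],

$$\beta_k^{DY}=\frac{\|G_{k+1}\|^2}{h_k^Ty_k},$$

and restart when the gradient is *large* compared with the number of steps since the last restart. The next steepest descent step then pays for all those steps. If this never happens, the squared gradient norms grow at most linearly. Their reciprocals then dominate a harmonic series, which is the source of the logarithm in (5).

**Algorithm 1.**

- **Step 0.** Choose $x_0$ and an integer $K\ge2$. Set $q=1+\delta/4$, $\vartheta=K\|G_0\|^2$, $h_0=-G_0$ and $k=j=0$. Stop if $G_0=0$.
- **Step 1.** Find $t_k$ satisfying (3). Set $x_{k+1}=x_k+t_kh_k$ and $j=j+1$. Stop if $G_{k+1}=0$.
- **Step 2.** Choose $\beta_k$ as follows.
  - If $\|G_{k+1}\|^2\ge j\vartheta$, set $\beta_k=0$ and $j=0$ (*productive restart*).
  - Otherwise, if $j=K$, set $\beta_k=0$, $j=0$ and $\vartheta=\vartheta/q$ (*forced restart*).
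  - Otherwise, set $\beta_k=\beta_k^{DY}$.
- **Step 3.** Set $h_{k+1}=-G_{k+1}+\beta_kh_k$ and $k=k+1$. Return to Step 1.

The steps between consecutive restarts form a *cycle*.

## 3. Global Convergence

In this section, Assumption 1 or Assumption 2 holds. A zero of $G$ is then a global minimizer, so we may suppose that the algorithm does not stop. Put $H=\sum_{j=1}^K1/j\ge\ln K$.

The first lemma combines the recursion of Dai and Yuan [11] with a weighted sum of convexity inequalities, a device used in [5,12].

**Lemma 1.** *Every $h_k$ is a descent direction. Suppose that a cycle, renumbered as $x_0,\dots,x_K$, ends in a forced restart, and let $\vartheta$ be its threshold. Then*

$$\Delta_0\ge q\Delta_K\qquad\text{or}\qquad\vartheta\ge\tfrac18(1-\sigma)H\psi(\Delta_K). \tag{7}$$

**Proof.** Within any cycle, define $z_{-1}=0$ and

$$\xi_j=G_j^Tz_{j-1},\qquad w_j=\frac{1+\xi_j}{\|G_j\|^2},\qquad z_j=z_{j-1}-w_jG_j .$$

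Then $G_j^Tz_j=-1$. We claim that $\xi_j\ge-\sigma$ and that the Dai–Yuan direction at $x_j$ is $z_j/w_j$.

This is clear for $j=0$. If it holds for $j-1$, the second condition in (3) gives $\xi_j\ge-\sigma$, so $w_j>0$. Moreover, $h_{j-1}^Ty_{j-1}=(1+\xi_j)/w_{j-1}$, and hence $\beta_{j-1}^{DY}=w_{j-1}/w_j$. The claim follows, and with it the descent property.

Put $W=\sum_{j=0}^Kw_j$. Since $\|z_j\|^2=\|z_{j-1}\|^2+w_j(1-\xi_j)$, we have $\|z_j\|^2\le2W$ for $j\le K$. Write $x_{j+1}-x_j=\alpha_jz_j$. The first condition in (3) gives $\alpha_j\le(\Delta_j-\Delta_{j+1})/\delta$. By star-convexity and summation by parts,

$$\begin{aligned}W\Delta_K&\le\sum_{j=0}^Kw_jG_j^T(x_j-x^*)=-z_K^T(x_K-x^*)+\sum_{j=0}^{K-1}\alpha_j\|z_j\|^2\\&\le\sqrt{2W}\,\|x_K-x^*\|+\frac{2W}{\delta}(\Delta_0-\Delta_K).\end{aligned}$$

If $\Delta_0<q\Delta_K$, the last term is less than $W\Delta_K/2$, and (6) gives $W\le8/\psi(\Delta_K)$. On the other hand, $\|G_j\|^2<j\vartheta$ for $1\le j\le K$, so $W\ge(1-\sigma)H/\vartheta$. This proves (7). □

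**Lemma 2.** *Let $\gamma=(1-\sigma)/(8q)$. At every iterate, $\vartheta\ge\gamma H\psi(\Delta_k)$.*

**Proof.** Star-convexity and (6) give $\|G_0\|^2\ge\psi(\Delta_0)$, so the bound holds initially. It persists while $\vartheta$ is unchanged, because $\Delta_k$ decreases.

At a forced restart, apply Lemma 1. Under the first alternative, $\psi(\Delta)$ has fallen by at least the factor $q$ during the cycle, so the bound survives the division of $\vartheta$ by $q$. Under the second alternative, it follows directly from (7). □

**Theorem 1.** *Let $\{x_k\}$ be generated by Algorithm 1 with any steps satisfying (3). There is a constant $C=C(\delta,\sigma)$ with the following properties.*

*(a) Under Assumption 1, if $N\ge2$ and $K=\lceil\sqrt N\rceil$, then*

$$\Delta_N\le\frac{CLR^2}{N\ln N}.$$

*(b) Under Assumption 2, if $\kappa\ge2$, $K=\lceil\sqrt\kappa\rceil$ and $0<\epsilon\le1/2$, then $\Delta_N\le\epsilon\Delta_0$ whenever*

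$$N\ge C\frac{\kappa}{\ln\kappa}\ln\frac1\epsilon .$$

**Proof.** Consider the restarts at $x_1,\dots,x_{N-1}$. Let $M$ be the number of forced ones, and let $N_p$ be the total length of the cycles ended by productive ones. Then

$$N\le N_p+K(M+1). \tag{8}$$

Since $\|G_0\|^2\le2L\Delta_0$, Lemma 2 gives

$$q^M\le\frac{2KL\Delta_0}{\gamma\psi(\Delta_N)}. \tag{9}$$

Suppose that a cycle of length $j$ ends productively at $x_k$. Then $h_k=-G_k$, and the second condition in (3) gives $t_k\ge(1-\sigma)/L$. With $\gamma_1=\delta(1-\sigma)\gamma$, we obtain

$$\Delta_k-\Delta_{k+1}\ge\frac{\delta(1-\sigma)}Lj\vartheta\ge\frac{\gamma_1jH}{L}\psi(\Delta_k). \tag{10}$$

(a) By (10), $\Delta_{k+1}^{-1}-\Delta_k^{-1}\ge\gamma_1jH/(LR^2)$ at each such restart. Summing gives $\gamma_1HN_p\Delta_N\le LR^2$.

We may assume that $\Delta_N\ge LR^2/N^2$. Since $\Delta_0\le LR^2/2$, inequality (9) gives $M=O(\ln N)$. Then (8) gives $N_p\ge N/2$ for all $N\ge N_0(\delta,\sigma)$, and the result follows from $H\ge\frac12\ln N$. Smaller values of $N$ are covered by increasing $C$.

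(b) By (10), $\Delta_N\le\Delta_0\exp(-\gamma_1HN_p/(2\kappa))$. If $\Delta_N>\epsilon\Delta_0$, this inequality and (9) give

$$N_p\le\frac{2\kappa}{\gamma_1H}\ln\frac1\epsilon,\qquad q^M\le\frac{4K\kappa}{\gamma\epsilon}.$$

Substitution in (8) yields $N=O\big((\kappa/\ln\kappa)\ln(1/\epsilon)\big)$. □

**Remark 1.** If $J$ is symmetric with eigenvalues in $[\mu,L]$, Algorithm 1 can be run with values of $G$ alone. By convexity, any $t$ such that

$$\sigma G_k^Th_k\le G(x_k+th_k)^Th_k\le\delta G_k^Th_k$$

satisfies (3), and such a $t$ exists by continuity.

## 4. Optimality of the Choice

We now fix $N\ge2$ and an arbitrary rule. As in the constructions of [5,13], we first prescribe the iterates and then find a function that produces them.

The function will be assembled from positive definite quadratic forms, each with a single small eigenvalue. Fast progress requires a search direction nearly parallel to $x_k-x^*$. We prevent this by increasing the gradient norm as the direction improves, which slows further improvement. The rule can turn a large gradient into a large decrease of $f$, but only by giving up part of the alignment that it has gained.

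### 4.1. Construction of the Iterates

Put $\zeta=10^{-3}$. Let $B\ge8$ be a large absolute constant, fixed in Lemma 6, and let $\omega>0$ be a sufficiently small absolute constant. In this section, $C$ and the constants in $O(\omega)$ are absolute and independent of $B$ and $\omega$. Define

$$r=100\,\omega^{-2}\ln(122N),\qquad T=C_0BrN/\omega, \tag{11}$$

where the absolute constant $C_0$ is fixed in Lemma 4. We work in $\mathbb R^{N+3}$, with orthonormal basis $e_0,e_1,\nu_0,\dots,\nu_N$. The solution will be $x^*=0$.

The iterates are produced in *stages* $j=0,1,\dots$, until $N$ steps have been made. Stage $j$ starts with:

- an iterate $X_j$ and its function value $F_j$;
- the unit direction $D_j$ of the step that arrived at $X_j$;
- a *level* $\lambda_j\ge4$.

Initially, $X_0=x_0=Te_0$, $F_0=T/2$, $D_0=e_1$ and $\lambda_0=4$.

Dropping the index $j$, set $P=\sqrt{re^\lambda}$ and $X^\perp=X-(X^TD)D$, and define

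$$g=\frac{2F X^\perp}{\|X^\perp\|^2}+P\nu,\qquad v=\frac{X-g}{\|X-g\|},\qquad\mu=\frac{2F-\|g\|^2}{\|X\|^2-2F}, \tag{12}$$

$$A=I-(1-\mu)vv^T,\qquad Q(x)=\tfrac12x^TAx .$$

Here $\nu=\nu_j$ is orthogonal to all vectors used in earlier stages. We have $g^TD=0$ and $g^TX=2F$. Hence $1-\mu=\|X-g\|^2/\big(X^T(X-g)\big)$, so $A$ is the symmetric rank-one update of $I$ with $AX=g$. In particular, $Q(X)=F$ and $\nabla Q(X)^TD=0$. At each iterate of this stage, the rule is given the germ of $Q$.

Number the steps of the stage by $i=1,2,\dots$. Write $Y_0=X$, $d_0=D$ and $g_i=AY_i$. We shall always have $g_{i-1}^Td_{i-1}=0$. Whatever real $\beta$ the rule selects, the normalized search direction is therefore

$$d_i=\gamma_id_{i-1}-\theta_i\frac{g_{i-1}}{\|g_{i-1}\|},\qquad\gamma_i^2+\theta_i^2=1,\quad0<\theta_i\le1. \tag{13}$$

The very first step has $\theta_1=1$. Put

$$\Theta_i=\sum_{l\le i}\theta_l,\qquad S_i=\sum_{l\le i}\theta_l^2,\qquad\Gamma_i=ie^{-\lambda}+\lambda S_i .$$

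Step $i$ is called a *jump* if all three of the following conditions hold:

$$\text{(J1)}\ \ \|d_i+D\|>\zeta,\qquad\text{(J2)}\ \ \Theta_i\ge\zeta,\qquad\text{(J3)}\ \ \theta_i\le2\Gamma_i/\zeta .$$

Otherwise the step is *ordinary*, and $Y_i$ is the minimizer of $Q$ on the ray from $Y_{i-1}$ along $d_i$. A jump ends the stage, and the next stage starts with

$$X'=Y_{i-1}+BPd_i,\qquad D'=d_i,\qquad F'=Q(Y_{i-1})-\tfrac12BP\theta_i\|g_{i-1}\|, \tag{14}$$

$$\lambda'=\max\Big\{4,\ \lambda-\tfrac14\lambda S_i+\min\{1,6ie^{-\lambda}\}\Big\}. \tag{15}$$

Note that $P'\le2P$. For both kinds of step, the prescribed data satisfy

$$G_{k+1}^Th_k=0,\qquad f(x_{k+1})=f(x_k)+\tfrac12t_kG_k^Th_k. \tag{16}$$

### 4.2. Estimates for the Iterates

We shall show that each iterate $x$, with value $F_x$ and arrival direction $d$, and each stage satisfy

$$\begin{gathered}\|x-x_0\|\le\omega T,\qquad(1-\omega)T\le2F_x\le T,\\ |x^Td|\le\omega T,\qquad\omega^{-1}\le P\le\sqrt{\omega T}.\end{gathered} \tag{17}$$

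If (17) holds at the start of a stage, then (12) is well defined and

$$\|g-P\nu\|\le2,\qquad T\mu=1+O(\omega),\qquad\|v-e_0\|+|v^TD|=O(\omega). \tag{18}$$

**Lemma 3.** *Suppose that (17) holds at the start of a stage and that its first $i$ steps are ordinary. Then $\Theta_i\le6\zeta$ and $\|g_i-P\nu\|\le P/20$. These steps have total length at most $P/20$, and they decrease $Q$ by at most $P^2S_i$.*

**Proof.** We first derive the other conclusions from the weaker bound $\Theta_i\le1/50$. Set $\varepsilon_0=1$, $\varepsilon_l=\varepsilon_{l-1}\operatorname{sgn}\gamma_l$ and $\bar d_l=\varepsilon_ld_l$. Then

$$\bar d_l=\sqrt{1-\theta_l^2}\;\bar d_{l-1}-\varepsilon_l\theta_l\frac{g_{l-1}}{\|g_{l-1}\|},\qquad\|\bar d_l-D\|\le1.01\,\Theta_l. \tag{19}$$

By (18), $d_l^TAd_l\ge0.99$. Thus step $l$ has length at most $\theta_l\|g_{l-1}\|/0.99$. This length also bounds $\|g_l-g_{l-1}\|$, since $\|A\|\le1$. It follows that $\|g_l\|\le1.03P$, that the total length is at most $0.021P$, and that $\|g_l-P\nu\|\le P/20$. The decrease in step $l$ is at most $\theta_l^2\|g_{l-1}\|^2/1.98\le P^2\theta_l^2$.

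It remains to bound $\Theta_i$. Each ordinary step violates at least one of (J1)–(J3), and we bound the sum of the $\theta_l$ for each condition.

*Steps violating (J2).* Their sum is less than $\zeta$.

*Steps violating (J3).* Such a step has $\Gamma_l<1$. If $l=1$, then $\theta_1>2\lambda\theta_1^2/\zeta$, so $\theta_1<\zeta/2$. If $l\ge2$, then

$$\ln\Gamma_l-\ln\Gamma_{l-1}\ge\frac{\Gamma_l-\Gamma_{l-1}}{\Gamma_l}\ge\frac{\lambda\theta_l^2}{\Gamma_l}\ge\frac{2\lambda\theta_l}{\zeta}.$$

The sequence $\Gamma_l$ increases and $\Gamma_1\ge e^{-\lambda}$. Hence the steps with $l\ge2$ contribute at most $\zeta/2$, and the whole sum is at most $\zeta$.

*Steps violating (J1).* We prove by induction on $i$ that their sum is at most $4\zeta$. We need only consider the case where step $i$ itself violates (J1).

By induction, $\Theta_{i-1}\le6\zeta$, so $\|\bar d_{i-1}-D\|\le7\zeta$. Since $\theta_i$ is the distance from $d_i$ to the line spanned by $d_{i-1}$, we get $\theta_i\le8\zeta$. Hence $\Theta_i\le1/50$, and the estimates above apply through step $i$. In particular, $\nu^Tg_l\ge0.99\|g_l\|$.

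Put $\chi_l=\nu^T\bar d_l$, so that $\chi_0=0$ and $\chi_i\le\zeta$. A step violating (J1) has $\varepsilon_l=-1$, and (19) gives $\chi_l-\chi_{l-1}\ge0.98\,\theta_l$. Every other step has $\chi_l-\chi_{l-1}\ge-1.01\,\theta_l$, and the $\theta_l$ of those steps sum to at most $2\zeta$. The required sum is therefore at most $(\zeta+2.02\zeta)/0.98\le4\zeta$. □

**Lemma 4.** *If $C_0$ is large enough, then (17) holds throughout the $N$ steps.*

**Proof.** It holds initially. Assume that it holds at the start of all stages up to the current one, so that Lemma 3 applies to them. We verify it for each iterate produced in the current stage, including the start of the next stage.

For a completed stage with $m$ steps, write $\Theta=\Theta_m$, $S=S_m$ and

$$U=e^\lambda\min\{1,\lambda S\}.$$

We have $\zeta\le\Theta\le1.01$, $S\le1.01$, $\Theta^2\le mS$ and $e^\lambda S\le2U$.

*The levels.* For $s\ge0$, we have $e^{\min\{1,s\}}\le1+2s$ and $1-e^{-s/4}\ge\frac15\min\{1,s\}$. Thus (15) gives

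$$e^{\lambda'}\le e^4+e^{\lambda-\lambda S/4}+12m\le e^\lambda-\tfrac15U+67m .$$

Summing over the completed stages, we obtain

$$e^\lambda\le122N\ \text{ for every level so far},\qquad\sum(m+U)\le611N. \tag{20}$$

*The decrease and the path length.* By Lemma 3, (14) and (J3), a completed stage decreases the function value by at most

$$P^2S+BP^2\theta_m\le CBr(m+U).$$

Its path length is at most $(B+1)P$, and

$$\zeta P\le\sqrt{r\,m\,e^\lambda S}\le\sqrt r\,(m+U).$$

An unfinished stage adds at most $P^2\le122rN$ to either quantity. By (20), the total decrease and the total path length $\mathcal L$ are both at most $CBrN$. Choose $C_0$ so that this is at most $\omega T/2$ and $122rN\le\omega T$. Since $P\ge\sqrt r\ge\omega^{-1}$, all parts of (17) follow except the bound on $|x^Td|$.

*The alignment.* Put $a=|x^Td|/T$. Within a stage, $Y_l^Tg_l=2Q(Y_l)\le T$ and $\|g_l\|\ge P/2$. By (13), a step of length $\ell$ with coefficient $\theta$ changes $a$ to at most

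$$e^{-\theta^2/2}a+\frac{2\theta}P+\frac\ell T. \tag{21}$$

For a completed stage, we claim that

$$\big(\sqrt\lambda\,e^{-S/2}+\Theta e^{-\lambda/2}\big)^2\le\lambda'. \tag{22}$$

Indeed, $e^{-S}\le1-S/2$, so the left side is at most $\lambda-\lambda S/2+Z$, where

$$Z=2\sqrt\lambda\,\Theta e^{-\lambda/2}+\Theta^2e^{-\lambda}.$$

We have $Z\le1$ because $\lambda\ge4$. We also have $Z\le\lambda S/4+6me^{-\lambda}$, by $\Theta^2\le mS$ and the arithmetic–geometric mean inequality. Comparison with (15) proves (22).

By (21), (22) and induction, $a\le2\sqrt{\lambda/r}+\mathcal L/T$ at the start of every stage. Inside a stage, (21) then gives $a\le3\sqrt{\lambda/r}+\mathcal L/T$. By (11) and (20), this is at most $0.3\omega+0.5\omega$. □

### 4.3. Separation of the Stages

To combine the quadratic forms into one function, we must show that their axes $v_j$ are well separated. Condition (J1) serves this purpose.

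**Lemma 5.** *Let $u_1,\dots,u_m$ be unit vectors such that, for $k\ge2$, the vector $u_k-\rho_ku_{k-1}$ is orthogonal to $u_1,\dots,u_{k-1}$. Suppose that $1+\rho_k\ge\tau$, where $0<\tau\le1$. Then, for all $\ell_k\ge0$,*

$$\Big\|\sum_k\ell_ku_k\Big\|^2\ge\frac\tau4\sum_k\ell_k^2 .$$

**Proof.** Put $s_k=\sum_{l\le k}\ell_lu_l$, $b_k=s_k^Tu_k$ and

$$\Phi_k=\frac2\tau\big(\|s_k\|^2-b_k^2\big)+b_k|b_k|\le\frac2\tau\|s_k\|^2 .$$

Then $\Phi_1=\ell_1^2$. For $k\ge2$, we have $b_k=\rho_kb_{k-1}+\ell_k$ and $\|s_k\|^2-b_k^2=\|s_{k-1}\|^2-\rho_k^2b_{k-1}^2$. The function $t\mapsto t|t|$ increases by at least $\ell^2/2$ on any interval of length $\ell$. Hence

$$\Phi_k-\Phi_{k-1}\ge\Big[\frac2\tau(1-\rho_k^2)-\big(1-\rho_k|\rho_k|\big)\Big]b_{k-1}^2+\frac{\ell_k^2}2 .$$

The bracket is clearly nonnegative if $\rho_k\ge0$. If $\rho_k<0$, then $\frac2\tau(1-\rho_k^2)\ge2\ge1+\rho_k^2$, so it is again nonnegative. Summation completes the proof. □

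**Lemma 6.** *If $B$ is large enough, then any two stages $i<j$ satisfy*

$$T\|v_i-v_j\|\ge16\max\{P_i,P_j\},\qquad\|v_i-v_j\|^2>8|\mu_i-\mu_j|. \tag{23}$$

**Proof.** Put $V=\big(\sum_{k=i}^{j-1}P_k^2\big)^{1/2}$, so that $P_i\le V$ and $P_j\le2V$. We use the central projection

$$\pi(x)=T\Big(\frac x{e_0^Tx}-e_0\Big),\qquad\pi'(x)d=\frac T{e_0^Tx}\Big(d-\frac{e_0^Td}{e_0^Tx}\,x\Big).$$

It is constant on rays, it maps lines into lines, and it is 2-Lipschitz on the ball $\|x-x_0\|\le T/10$.

Let $u_k$ be the unit vector along $\pi'(X_k)D_k$. By (17), $|e_0^TD_k|\le2\omega$. Therefore $u_k=D_k+O(\omega)$, and the jump ending stage $k$ is mapped to a segment along $u_{k+1}$ of length $\ell_k\ge BP_k/2$.

All points and directions of stage $k$, including its jump, lie in the span of $X_k$, $D_k$ and $\nu_k$. The projected points lie in the plane $\pi(X_k)+\operatorname{span}\{u_k,\nu_k\}$, and $\nu_k$ is orthogonal to $u_0,\dots,u_k$. Thus $u_{k+1}$ equals $\rho_{k+1}u_k$ plus a multiple of $\nu_k$. For small $\omega$, (J1) gives $\|u_{k+1}+u_k\|\ge\zeta/2$, that is, $1+\rho_{k+1}\ge\zeta^2/8$. By Lemma 3,

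$$\pi(X_{k+1})-\pi(X_k)=\alpha_ku_k+\xi_k\nu_k+\ell_ku_{k+1},\qquad|\alpha_k|,|\xi_k|\le P_k .$$

Sum this identity over $i\le k<j$, and absorb each $\alpha_{k+1}$ that occurs into the coefficient of $u_{k+1}$. That coefficient remains at least $BP_k/2-2P_k\ge BP_k/4$. By Lemma 5, these terms have a sum of norm at least $\zeta BV/23$. The remaining terms, $\alpha_iu_i+\sum_k\xi_k\nu_k$, have norm at most $2V$.

Since $v_k$ is parallel to $X_k-g$, with $g$ as in (12) for stage $k$, we also have $\|\pi(v_k)-\pi(X_k)\|\le3P_k$. Consequently,

$$2T\|v_i-v_j\|\ge\|\pi(v_i)-\pi(v_j)\|\ge\Big(\frac{\zeta B}{23}-11\Big)V. \tag{24}$$

In the formula (12) for $\mu$, the numerator is of order $T$ and the denominator is of order $T^2$. From stage $k$ to stage $k+1$, they change by at most $CBP_k^2$ and $CBTP_k^2$, respectively. Hence $T^2|\mu_{k+1}-\mu_k|\le CBP_k^2$, and

$$T^2|\mu_i-\mu_j|\le CBV^2. \tag{25}$$

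The square of the bound in (24) grows like $B^2$, whereas (25) grows like $B$. A sufficiently large absolute $B$ therefore gives (23). □

### 4.4. The Lower Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every rule and every $N\ge2$, there exist a function $f$ on $\mathbb R^{N+3}$, a point $x_0$ and stepsizes for (2) such that:*

*(a) $f$ is homogeneous of degree two and satisfies Assumptions 1 and 2, with $\kappa\le CN\ln N$;*

*(b) each $t_k$, $k<N$, is a strict local minimizer of $t\mapsto f(x_k+th_k)$ and satisfies (16), and hence also (3);*

*(c) the error satisfies*

$$\Delta_N>\frac{\Delta_0}2\qquad\text{and}\qquad\Delta_N\ge\frac{LR^2}{CN\ln N}.$$

**Proof.** Run the construction for $N$ steps, and define

$$p_j=\sqrt{\frac{1-\mu_j}{1+\mu_j}}\;v_j,\qquad\varphi(z)=\frac12\max_j(p_j^Tz)^2,$$

$$f(x)=\frac12\|x\|^2-2\min_z\Big\{\varphi(z)+\frac12\|z-x\|^2\Big\}. \tag{26}$$

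The minimum is the Moreau envelope of the convex function $\varphi$. Its gradient is $x-\operatorname{prox}_\varphi(x)$, and the reflection $2\operatorname{prox}_\varphi-I$ is nonexpansive [14]. Hence $G=2\operatorname{prox}_\varphi-I$ is 1-Lipschitz.

*The assumptions hold.* The function $f$ is homogeneous of degree two. From $\varphi(z)\le\frac12\max_j\|p_j\|^2\|z\|^2$ and (18), we obtain

$$f(x)\ge\frac12\Big(\min_j\mu_j\Big)\|x\|^2\ge\frac{\|x\|^2}{4T}.$$

Euler's identity now gives

$$G(x)^Tx=2f(x)\ge f(x)+\frac{\|x\|^2}{4T}.$$

Thus Assumption 2 holds with $x^*=0$, $L=1$ and $\kappa=2T$.

*The function produces the prescribed iterates.* We show that $f=Q_j$ near every iterate $x$ of stage $j$. If $\varphi$ is replaced by its $j$th piece, then (26) equals $Q_j(x)$, and the minimum is attained at $z=\frac12(x+A_jx)$. It suffices to prove that

$$|p_i^Tz|<p_j^Tz\qquad\text{for all }i\ne j. \tag{27}$$

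Indeed, (27) persists for nearby $x$. The corresponding $z$ is then a local minimizer of the full convex problem in (26), and hence a global one.

Write $z=\tau v_j+z^\perp$ with $z^\perp\perp v_j$. By (17) and (18), $\tau\ge T/3$. The vector $z^\perp$ is the component of $A_jx$ orthogonal to $v_j$, so Lemma 3 gives $\|z^\perp\|\le4\tau P_j/T$. Put $s=\|v_i-v_j\|=O(\omega)$. The first inequality in (23) yields

$$0<v_i^Tz\le\tau\Big(1-\frac{s^2}2+\frac{4sP_j}T\Big)\le\tau e^{-s^2/4}.$$

The second inequality in (23) yields

$$\frac{\|p_i\|}{\|p_j\|}\le e^{2|\mu_i-\mu_j|}<e^{s^2/4}.$$

This proves (27).

The germs supplied to the rule are therefore those of $f$, and the constructed sequence is a run of (2) on $f$. Each $Q_j$ is positive definite, so (16) proves (b).

*The error is large.* Since $f(x_0)=T/2$, the initial level set lies in the ball of radius $R=2T$. By (17),

$$\Delta_N\ge(1-\omega)\frac T2>\frac T4=\frac{\Delta_0}2=\frac{LR^2}{16T}.$$

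Finally, $T=O(N\ln N)$ by (11). This proves (a) and (c). □

Any prescribed values of $L$ and $R$ are obtained by scaling $f$ and $x_0$, since a rule applied to rescaled data is again a rule.

**Corollary 1.** *The bounds (5) hold. Moreover, under Assumption 2 with large $\kappa$, the least number of iterations after which a rule can guarantee $\Delta_N\le\Delta_0/2$, in every dimension and for all Wolfe steps, is $\Theta(\kappa/\ln\kappa)$.*

**Proof.** The upper bounds are given by Theorem 1, and the lower bound in (5) is Theorem 2(c). For the last statement, apply Theorem 2 with the largest $N$ such that $CN\ln N\le\kappa$. □

**Remark 2.** The steps (16) also satisfy the strong Wolfe conditions for every $\sigma$, so tightening the curvature condition does not remove the obstruction. Nor is the obstruction a lack of information, since the rule may know $x^*$ and the exact local quadratic model. It comes from the recurrence (2), which confines each new direction to the plane spanned by $G_{k+1}$ and $h_k$.

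## 5. Conclusions

For symmetric systems with a smooth star-convex potential and a Wolfe line search, we determined the order of the best worst-case rate obtainable by any deterministic choice of the CG parameter. It is $LR^2/(N\ln N)$, and Algorithm 1 attains it. Thus a suitable parameter does improve on steepest descent. However, no rule, including any choice of $\eta_k$ in (4), comes near the accelerated rate on this class.

The upper bound applies to convex potentials, but the lower bound is proved only for the larger star-convex class. The steps used in the lower bound are local minimizers along the line and need not be the first or the global ones. The optimal rate remains open for convex potentials, for those two kinds of exact line search, and for randomized rules. The approximate gradient and backtracking line search of [4] are not analyzed here, and we make no claim about numerical performance.
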